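\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\cl}{\mathsf{c}}
\newcommand{\en}{\mathsf{e}}
\newcommand{\ns}{\mathsf{ns}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\lr}{\leftrightarrow}

\begin{document}

\title{Information Masking and Amplification:\\ Nonlocal Encoders and Hardness of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Courtade gave a single-letter description of how much two separate encoders can reveal about each of two finite memoryless sources. We study how far this region can grow when the encoders share entanglement or an arbitrary no-signaling resource. The amplification-masking tradeoff does not change. The \emph{surplus}, which is the largest total information revealed about the two sources minus the sum rate, grows by a factor of at most $4/3$ whenever it is positive.

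We then attach to every two-player game a source whose surplus, for classical and for entangled encoders, is an affine function of the value of the game, up to an arbitrarily small relative error. It follows that the best no-signaling improvement factor lies between $8/7$ and $4/3$. It also follows that the surplus of Courtade's own region is NP-hard to approximate within any constant factor below $60/59$, and that for some absolute constant $\kappa>1$ no algorithm approximates the entangled surplus within a factor $\kappa$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two encoders observe correlated sequences $X^n$ and $Y^n$ and send messages at rates $R_x$ and $R_y$. Let $\Delta_X$ and $\Delta_Y$ be the information per letter that the pair of messages carries about each source. Courtade \cite{Courtade} proved that the attainable pairs $(\Delta_X,\Delta_Y)$ form the set
\begin{align}
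\cR_{AM}\cap\cR_{MA}\cap\cR_{AA}. \label{eq:three}
\end{align}
The first two sets describe amplifying one source while masking the other. The third describes amplifying both, and was determined by Courtade and Weissman \cite{CW}. All three have single-letter formulas, and quantization and binning attain every point.

In the motivating example of \cite{Courtade}, two companies sell summaries of their databases, subject to a legal limit on disclosure. Suppose the companies cannot communicate once the data arrive, but may prepare beforehand. They could share a secret key or an entangled state. Which of the limits in \eqref{eq:three} survive such preparation, and by how much can the others be exceeded?

We find that the masking limits survive every no-signaling resource, whereas $\cR_{AA}$ does not. To measure the change, note that each encoder can reveal one bit about its own source per transmitted bit, until that source is exhausted. The part that depends on the correlation is therefore the surplus $\Delta_X+\Delta_Y-R_x-R_y$. We show that no-signaling resources multiply a positive optimal surplus by at most $4/3$, and we construct sources for which the factor approaches $8/7$. The construction works for any two-player game and determines both the classical and the entangled surplus. As a result, \eqref{eq:three} is NP-hard to approximate, and its entangled counterpart is uncomputable.

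The closest earlier work is that of Leditzky, Alhejji, Levin and Smith \cite{LALS}, which follows Quek and Shor \cite{QS}. They build multiple access channels from games, and obtain an entanglement advantage together with NP-hardness and undecidability results. There the channel acts as referee: it sees both answers and adds noise when they lose. The amplification problem offers no referee and no distortion measure to design. Only the source can be chosen, and it must force arbitrary block encoders to commit to answers. For entanglement in source coding with a single encoder, see Beigi and Gohari \cite{BG}.

We borrow several tools. Commitment is obtained from the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{GPW}, combined with the collision argument behind the leftover hash lemma \cite{ILL}. The factor $4/3$ comes from comparing correlated messages with independent copies of them, in the spirit of the correlation gap of Agrawal et al.\ \cite{ADSY}. The masking statement is a short adaptation of the proofs in \cite{Courtade}.

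Section~\ref{sec:results} sets up the problem and states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:conc} lists what remains open. Two auxiliary lemmas appear in the Appendix.

\section{Problem Statement and Results}\label{sec:results}

Logarithms are to base two, $[k]=\{1,\dots,k\}$, and $z^+=\max\{z,0\}$. The pairs $(X_i,Y_i)$ are i.i.d.\ on finite alphabets. The first subsection below bounds the effect of nonlocal resources. The second gives the construction, and the third draws its consequences.

\subsection{Limits on Nonlocal Encoders}

A $(2^{nR_x},2^{nR_y},n)$ code is a conditional distribution $p(f_x,f_y|x^n,y^n)$ of messages $F=(F_x,F_y)$, which take at most $2^{nR_x}$ and $2^{nR_y}$ values. We consider three nested classes $\K$ of codes.
\begin{itemize}
\item \emph{Classical} ($\cl$): $F_x$ is a function of $X^n$ and $F_y$ is a function of $Y^n$. This is the class studied in \cite{Courtade}.
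\item \emph{Entangled} ($\en$): $p(f_x,f_y|x^n,y^n)=\langle\psi|M^{x^n}_{f_x}\otimes \tilde M^{y^n}_{f_y}|\psi\rangle$, for a finite-dimensional bipartite state $\psi$ and measurements (POVMs) $M^{x^n}$ and $\tilde M^{y^n}$. This includes shared secret keys.
\item \emph{No-signaling} ($\ns$): the marginal of $F_x$ does not depend on $y^n$, and that of $F_y$ does not depend on $x^n$.
\end{itemize}
The decoder receives the two classical messages and holds no share of the resource.

\begin{definition}
The region $\cR^\star_\K(R_x,R_y)$ is the closure of the set of pairs $\left(\frac1nI(X^n;F),\frac1nI(Y^n;F)\right)$, over all $n$ and all $(2^{nR_x},2^{nR_y},n)$ codes in $\K$. The region $\cR^\K_{AA}(R_x,R_y)$ consists of the pairs that are dominated coordinatewise by a point of $\cR^\star_\K(R_x,R_y)$. The surplus is
\begin{align*}
G^\K(R_x,R_y)=\max\left\{\Delta_X+\Delta_Y:(\Delta_X,\Delta_Y)\in\cR^\star_\K(R_x,R_y)\right\}-R_x-R_y.
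\end{align*}
\end{definition}

We omit the rates when they are clear. The regions are convex, by concatenation of codes. They are also continuous in the rates, since discarding $n\epsilon$ message bits changes each mutual information by at most $n\epsilon$.

We recall the classical results. By \cite[Theorem 1]{Courtade}, classical codes can reveal at least $\Delta_X$ about $X$ and at most $\Delta_Y$ about $Y$ exactly when $\Delta_X\le H(X)$ and
\begin{align}
R_x\ge\Delta_X-I(X;U),\qquad R_y\ge I(Y;U),\qquad
\Delta_Y\ge\max\{I(Y;U),\,I(Y;U,X)+\Delta_X-H(X)\} \label{eq:AM}
\end{align}
for some $U\lr Y\lr X$. These pairs form $\cR_{AM}$, and $\cR_{MA}$ is defined symmetrically. Next, for any $U\lr X\lr Y\lr V$, Berger--Tung coding attains
\begin{align}
(\Delta_X,\Delta_Y)=\big(I(X;U,V),I(Y;U,V)\big)\quad\text{at rates}\quad\big(I(X;U),I(Y;V|U)\big). \label{eq:BT}
\end{align}
Time sharing between these schemes and their mirror images, with $|\mathcal U|\le|\mathcal X|$ and $|\mathcal V|\le|\mathcal Y|$, yields all of $\cR_{AA}=\cR^\cl_{AA}$ \cite{CW,Courtade}.

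\begin{theorem}\label{thm:mask}
For each $\K\in\{\cl,\en,\ns\}$,
\begin{align*}
\cR^\star_\K=\cR_{AM}\cap\cR_{MA}\cap\cR^\K_{AA}.
\end{align*}
In particular, no-signaling codes obey the amplification-masking tradeoff \eqref{eq:AM}.
\end{theorem}

Only the third set can grow, and the next theorem limits its growth for every source.

\begin{theorem}\label{thm:upper}
Let $(R_x+g_x,R_y+g_y)\in\cR^\ns_{AA}(R_x,R_y)$. If $g_x,g_y\ge0$, then
\begin{align*}
\left(R_x+\tfrac34g_x,\;R_y+\tfrac34g_y\right)\in\cR_{AA}(R_x,R_y).
\end{align*}
Otherwise the original point already lies in $\cR_{AA}(R_x,R_y)$. Consequently $G^\ns\le\frac43G^\cl$ whenever $G^\cl\ge0$.
\end{theorem}

\subsection{Sources Built from Games}

In a game with $k\ge2$ answers, questions $(S,T)$ are drawn from a distribution on a finite set $\mathcal S\times\mathcal T$. Each of two players sees one question. They answer $a,b\in[k]$, and they lose if $(a,b)$ belongs to a given set $\cL(S,T)\subseteq[k]^2$. The value $\omega^\K$ is the supremum of the winning probability over strategies $p(a,b|s,t)$ of class $\K$. Shared or private randomness does not increase it.

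Let $m=\E|\cL(S,T)|$. Fix $\mu\in(0,1]$ such that every row and every column of every $\cL(s,t)$ contains at most $\mu k$ pairs. The choice $\mu=1$ is always allowed. Put $N=k^2+2\mu$.

The source has two integer parameters, $d\ge2$ and $L\ge1$. Let $\F$ be the field of size $q=2^L$, and let $\cI=[2k]$. Each index $j\in\cI$ has a length $d_j$:
\begin{align*}
d_j=\begin{cases}
d, & 1\le j\le k\quad\text{(answer indices)},\\
d^2, & k<j<2k\quad\text{(heavy indices)},\\
2, & j=2k\quad\text{(the light index)}.
\end{cases}
\end{align*}
One source letter is generated in three stages.

\textbf{Test.} Draw $(S,T)$. Independently draw $\Lambda$, which equals each pair in $[k]^2$ with probability $1/N$ and each of the symbols $\mathsf x,\mathsf y$ with probability $\mu/N$. Write $\Theta=(S,T,\Lambda)$.

\textbf{Values.} Draw $(C,D)\in\F^{\cI}\times\F^{\cI}$ uniformly, subject to the following equations.
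\begin{itemize}
\item If $\Lambda=(a,b)\in\cL(S,T)$, require $C_a=D_b$. For any other pair, require nothing.
\item If $\Lambda=\mathsf x$, require $D_{k+a}=C_a$ for $1\le a<k$, and $D_{2k}=C_1+\dots+C_k$.
\item If $\Lambda=\mathsf y$, require the same with $C$ and $D$ exchanged.
\end{itemize}

\textbf{Polynomials.} Draw $\xi,\zeta\in\F^{\cI}$ uniformly and independently. For each $j$, form polynomials $P_j$ and $Q_j$ with $d_j$ coefficients each. Their nonconstant coefficients are fresh uniform symbols, and their constant terms are fixed by
\begin{align*}
P_j(\zeta_j)=C_j,\qquad Q_j(\xi_j)=D_j.
\end{align*}
The source letter and the rates are
\begin{align*}
X=(S,\xi,P),\qquad Y=(T,\zeta,Q),\qquad R_x=R_y=R:=\big((k-1)d+2k+2\big)L+k.
\end{align*}

Encoder 1 does not know $\zeta_j$, so it can disclose $C_j$ only by sending almost all of $P_j$. Its rate pays for all but one of the $k$ answer polynomials. The one it withholds serves as its answer in the game.

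\begin{theorem}\label{thm:game}
There is a constant $c_k$, depending only on $k$, such that for $\K\in\{\cl,\en\}$ the source above satisfies
\begin{align*}
\left|\frac NL\,G^\K(R,R)-\left(m+2\mu k-1+\omega^\K\right)\right|\le c_k\,\eta,\qquad
\eta:=\frac1d+\frac{\log(d|\mathcal S||\mathcal T|)}{L}.
\end{align*}
The lower bound on $G^\K(R,R)$ also holds for $\K=\ns$.
\end{theorem}

The error vanishes if we let $L\to\infty$ and then $d\to\infty$. In an \emph{XOR game}, $k=2$ and each pair of questions prescribes whether the answers must agree or differ. Then $m=2$, we may take $\mu=1/2$, and the estimate reads
\begin{align}
\frac5L\,G^\K(R,R)=3+\omega^\K+O(\eta). \label{eq:xor}
\end{align}

\subsection{Consequences for Entropy Characterization}

\begin{corollary}\label{cor:ratio}
With suprema over all finite sources and all rates for which $G^\cl>0$,
\begin{align*}
\frac87\le\sup\frac{G^\ns}{G^\cl}\le\frac43,\qquad\qquad
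\frac{14+\sqrt2}{15}\le\sup\frac{G^\en}{G^\cl}\le\frac43.
\end{align*}
\end{corollary}

For the next statement, the input is a table of rational probabilities $p(x,y)$ and a pair of rational rates at which the surplus $G$ in question is positive. To approximate $G$ within a factor $\kappa$ means to output a number in $[G/\kappa,G]$.

\begin{corollary}\label{cor:hard}
\mbox{}
\begin{itemize}
\item[(a)] For every fixed $\kappa\in(1,60/59)$, it is NP-hard to approximate $G^\cl$ within a factor $\kappa$.
\item[(b)] There is an absolute constant $\kappa>1$ such that no algorithm approximates $G^\en$ within a factor $\kappa$. For every $\kappa>4/3$, such an algorithm exists.
\end{itemize}
\end{corollary}

The regions in \cite{Courtade} were plotted by exhaustive search over the auxiliary variables. Part (a) shows that, when the alphabets are part of the input, no polynomial-time approximation scheme can replace this search unless $\mathrm P=\mathrm{NP}$. Part (b) shows that the entangled region has no general formula, single-letter or otherwise, that can be evaluated to arbitrary accuracy.

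\section{Proofs of Main Results}\label{sec:proofs}

Every no-signaling code satisfies $F_x\lr X^n\lr Y^n$ and $X^n\lr Y^n\lr F_y$. The long chain $F_x\lr X^n\lr Y^n\lr F_y$ may fail.

\begin{IEEEproof}[Proof of Theorem \ref{thm:mask}]
\emph{Converse Part:} Let a no-signaling code reveal $(\Delta_X,\Delta_Y)$. Put $U=(F_y,Y^{J-1},J)$ with $J$ uniform on $[n]$, and identify $(X,Y)$ with $(X_J,Y_J)$. The chain $X^n\lr Y^n\lr F_y$ gives $U\lr Y\lr X$ and $X^{i-1}\lr(F_y,Y^{i-1})\lr X_i$. By the chain rule,
\begin{align*}
I(Y^n;F_y)=nI(Y;U),\qquad I(X^n;F_y)\le nI(X;U).
\end{align*}
Hence $R_y\ge I(Y;U)$, $\Delta_Y\ge I(Y;U)$, and $\Delta_X\le I(X;U)+R_x$. Moreover,
\begin{align*}
n(\Delta_Y-\Delta_X)&=I(Y^n;F|X^n)-I(X^n;F|Y^n)\\
&\ge I(Y^n;F_y)-I(X^n;F_y)-nH(X|Y)\\
&\ge n\big(I(Y;U|X)-H(X|Y)\big)=n\big(I(Y;U,X)-H(X)\big).
\end{align*}
So the pair lies in $\cR_{AM}$, and symmetrically in $\cR_{MA}$. It lies in $\cR^\K_{AA}$ if the code is in $\K$, and all three sets are closed.

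\emph{Direct Part:} Take a point $z$ of the intersection. Its coordinates are nonnegative by \eqref{eq:AM} and its mirror image. The compact convex set $\cR^\star_\K$ meets each of the four closed quadrants with vertex $z$: three by membership in the three sets, and the fourth at the origin. No line can then strictly separate $z$ from $\cR^\star_\K$, so $z\in\cR^\star_\K$.
\end{IEEEproof}

The remaining proofs use the quantity
\begin{align}
\Phi(F)&:=I(X^n;F)+I(Y^n;F)-H(F)\notag\\
&\phantom{:}=I(X^n;Y^n)-I(X^n;Y^n|F)-H(F|X^n,Y^n). \label{eq:Phi}
\end{align}
Adding $I(X^n;F)\le I(X^n;F_y)+H(F_x|F_y)$ to its mirror image gives
\begin{align}
\Phi(F)\le I(Y^n;F_x)+I(X^n;F_y)-I(F_x;F_y). \label{eq:PhiUB}
\end{align}

\begin{lemma}\label{lem:pad}
For each class $\K$:
\begin{itemize}
\item[(a)] If $(\Delta_X,\Delta_Y)\in\cR^\K_{AA}(r_x,r_y)$ and $\tau\ge0$, then $(\min\{H(X),\Delta_X+\tau\},\Delta_Y)\in\cR^\K_{AA}(r_x+\tau,r_y)$. The same holds for Encoder 2.
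\item[(b)] $G^\K(R_x,R_y)\le\sup\frac1n\Phi(F)$, where the supremum is over codes in $\K$ with these rates. Equality holds if $R_x\le H(X|Y)$ and $R_y\le H(Y|X)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Repeat a code over many blocks. By the Slepian--Wolf theorem \cite{EGK}, an additional bin index of rate $H(X)-\frac1nI(X^n;F)$ reveals the first source completely. Send it for as large a fraction of the blocks as the extra rate $\tau$ permits.

(b) The inequality follows from $H(F)\le n(R_x+R_y)$. For equality, repeat a code and compress its messages by Slepian--Wolf coding to $H(F_x)$ and $H(F_y|F_x)$ bits per block. The amplifications exceed these rates by
\begin{align*}
I(X^n;F)-H(F_x)\le I(X^n;F_y)\qquad\text{and}\qquad I(Y^n;F)-H(F_y|F_x)\le I(Y^n;F_x).
\end{align*}
The two excesses sum to $\Phi(F)$, and each is at most $nI(X;Y)$. Now raise the rates to $(R_x,R_y)$ using (a). By the assumption on the rates, the caps $H(X)$ and $H(Y)$ cause no loss.
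\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
First consider a no-signaling code that reveals exactly $(R_x+g_x,R_y+g_y)$. Draw fresh messages $F_x'\sim p(f_x|X^n)$ and $F_y'\sim p(f_y|Y^n)$, independently of each other and of $F$ given the sources. Put
\begin{align*}
\alpha=I(Y^n;F_x),\qquad\beta=I(X^n;F_y),\qquad\gamma=I(F_x';F_y').
\end{align*}
If $\gamma$ is small, independent messages do almost as well as the original ones. We show that if $\gamma$ is large, a second copy of one encoder's message is useful.

Let $e=I(F_x;F_y)+H(F_y|Y^n,F_x)\ge0$. Then
\begin{align}
ng_y\le I(Y^n;F)-H(F_y)=\alpha-e. \label{eq:gy}
\end{align}
The pair $(F_x',F_y)$ has the same law as $(F_x',F_y')$, so
\begin{align*}
\gamma\le I(F_x,F_x';F_y)=I(F_x;F_y)+I(F_x';F_y|F_x)\le e+I(F_x';Y^n|F_x).
\end{align*}
Together with \eqref{eq:gy}, this gives
\begin{align*}
I(Y^n;F_x,F_x')=\alpha+I(F_x';Y^n|F_x)\ge ng_y+\gamma.
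\end{align*}
Symmetrically, $\beta\ge ng_x$ and $I(X^n;F_y,F_y')\ge ng_x+\gamma$.

Apply \eqref{eq:BT} with $(X^n,Y^n)$ as a single letter. Its amplifications exceed its rates by the vector $\big(I(X^n;V)-I(U;V),\,I(Y^n;U)\big)$. We obtain four classical schemes:
\begin{center}
\begin{tabular}{l|c|c}
auxiliary variables & rates at most & excess at least\\ \hline
$U=F_x'$, $V=F_y'$ & $(nR_x,\,nR_y)$ & $(\beta-\gamma,\ \alpha)$\\
the same, with the mirrored scheme & $(nR_x,\,nR_y)$ & $(\beta,\ \alpha-\gamma)$\\
$U=(F_x,F_x')$, $V$ constant & $(2nR_x,\,0)$ & $(0,\ ng_y+\gamma)$\\
$U$ constant, $V=(F_y,F_y')$ & $(0,\,2nR_y)$ & $(ng_x+\gamma,\ 0)$
\end{tabular}
\end{center}
Use each for a quarter of the time. The average rates are at most $(nR_x,nR_y)$. The terms in $\gamma$ cancel, and the average excess is at least
\begin{align*}
\tfrac14\left(2\beta+ng_x,\ 2\alpha+ng_y\right)\ge\tfrac34\,n\,(g_x,g_y).
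\end{align*}
A fifth scheme, with $U=F_x$ and $V$ constant, has excess $(0,\alpha)\ge(0,ng_y)$. By Lemma~\ref{lem:pad}(a), the region $\cR_{AA}(R_x,R_y)$ therefore contains both
\begin{align*}
\left(\min\{H(X),R_x+\tfrac34g_x\},\ \min\{H(Y),R_y+\tfrac34g_y\}\right)\quad\text{and}\quad\left(\min\{H(X),R_x\},\ R_y+g_y\right).
\end{align*}
This conclusion passes to limits and to dominated points, so it holds throughout $\cR^\ns_{AA}$.

If $g_x,g_y\ge0$, the first point is the one claimed, since $R_x+g_x\le H(X)$ and $R_y+g_y\le H(Y)$. If $g_x<0$, the second point dominates the original one, and the case $g_y<0$ is symmetric. The last claim follows by choosing a point that attains $G^\ns$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:game}]
Constants in $O(\cdot)$ depend only on $k$. Note that $H(\Theta)=O(L\eta)$.

Given $\Theta$, each of $C$ and $D$ is uniform. Hence each of the triples $(\xi,\zeta,P)$ and $(\xi,\zeta,Q)$ is uniform given $\Theta$. For fixed sets $\cA,\cB\subseteq\cI$, define
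\begin{align*}
r_\theta(\cA,\cB)=\tfrac1LI(C_\cA;D_\cB|\Theta=\theta),\qquad
\rho_\theta(\cA,\cB)=\tfrac1LI(C;D|C_\cA,D_\cB,\Theta=\theta).
\end{align*}
Given $\Theta=\theta$, the pair $(C_\cA,D_\cB)$ is uniform on a subspace of codimension $r_\theta(\cA,\cB)$. Counting equations and applying the chain rule give
\begin{align}
\E\,r_\Theta(\cI,\cI)&=(m+2\mu k)/N, \label{eq:total}\\
r_\theta(\cI,\cI)-\rho_\theta(\cA,\cB)&=r_\theta(\cA,\cI)+r_\theta(\cI,\cB)-r_\theta(\cA,\cB). \label{eq:chain}
\end{align}
Write $\bar\cA=[k]\setminus\cA$ and $\bar\cB=[k]\setminus\cB$ for the withheld answer indices. If neither $\cA$ nor $\cB$ contains a heavy index, then
\begin{align}
N\,\E_\Lambda\,\rho_{(s,t,\Lambda)}(\cA,\cB)\ge|\cL(s,t)\cap(\bar\cA\times\bar\cB)|+\mu(|\bar\cA|-1)^++\mu(|\bar\cB|-1)^+, \label{eq:res}
\end{align}
with equality if both contain the light index. Indeed, under a losing pair $(a,b)$ the common symbol remains unknown exactly when $a\in\bar\cA$ and $b\in\bar\cB$. Under $\Lambda=\mathsf x$ the common symbols are $C_1,\dots,C_k$. Of these, $|\bar\cA|$ are missing from $C_\cA$, and $D_\cB$ supplies at most their sum. The case $\Lambda=\mathsf y$ is symmetric.

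\medskip
\emph{Converse Part:} Fix a code in $\K\in\{\cl,\en\}$ of any blocklength $n$. By Lemma~\ref{lem:pad}(b), it suffices to bound $\Phi(F)$. The code sees only the sources, so
\begin{align}
F_x\lr X^n\lr(Y^n,\Theta^n), \label{eq:markov}
\end{align}
and likewise for $F_y$.

\textbf{Enlarging the messages.} For each value of $(F_x,S^n,\xi^n)$, apply Lemma~\ref{lem:part} of the Appendix to the conditional law of $P^n=(P_{ij})_{i\in[n],j\in\cI}$. Let $W_x$ consist of $(F_x,S^n,\xi^n)$ and the label of the cell containing $P^n$. Then $W_x$ determines a set $\cA\subseteq[n]\times\cI$ and the polynomials $P_\cA$. For every $\cJ$ disjoint from $\cA$ and every $z$,
\begin{align}
\Pr[P_\cJ=z\,|\,W_x]\le q^{-|\cJ|}. \label{eq:dense}
\end{align}
Let $\cA_i\subseteq\cI$ be the part of $\cA$ at time $i$. Since $P^n$ is uniform given $(S^n,\xi^n)$, the average divergence in Lemma~\ref{lem:part} equals $I(P^n;F_x|S^n,\xi^n)\le nR$. Thus
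\begin{align}
L\sum_{i=1}^n\E\sum_{j\in\cA_i}(d_j-1)\le nR+2. \label{eq:budget}
\end{align}
Define $W_y$, $\cB$ and $\cB_i$ in the same way for Encoder 2.

Passing from $F$ to $(W_x,W_y)$ appends a function of $(F_x,X^n)$ and a function of $(F_y,Y^n)$. In \eqref{eq:Phi}, this does not increase the conditional mutual information and leaves the conditional entropy unchanged. So it does not decrease $\Phi$. Conditioning on $\Theta^n$ changes a mutual information by at most $nH(\Theta)$, and \eqref{eq:PhiUB} yields
\begin{align}
\Phi(F)\le I(Y^n;W_x|\Theta^n)+I(X^n;W_y|\Theta^n)-I(W_x;W_y|\Theta^n)+3nH(\Theta). \label{eq:split}
\end{align}

\textbf{Information about the other source.} We claim that
\begin{align}
I(Y^n;W_x|\Theta^n)\le L\sum_i\E\,r_{\Theta_i}(\cA_i,\cI)+4kn\log d. \label{eq:cross}
\end{align}
Fix $\Theta^n=\theta^n$ and $W_x=w$, and write $H_w$ for entropy under this conditioning. By \eqref{eq:markov}, $(X^n,F_x)$ is independent of $(T^n,\Lambda^n,\zeta^n)$ given $S^n$. Therefore \eqref{eq:dense} still holds, and $\zeta^n$ is uniform and independent of $P^n$.

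Let $u=2kn-|\cA|$ be the number of polynomials that are not fixed. Take two independent samples of $P^n$ and evaluate both at the same $\zeta^n$. Two distinct polynomials of degree less than $d^2$ agree at a uniform point with probability at most $(d^2-1)/q$, and the evaluation points are independent. Sum over the set $\cJ\subseteq\cA^c$ of positions where the sampled polynomials coincide. By \eqref{eq:dense}, the two vectors of values agree with probability at most
\begin{align*}
\sum_{\cJ\subseteq\cA^c}q^{-|\cJ|}\left(\frac{d^2-1}{q}\right)^{u-|\cJ|}=\left(\frac{d^2}{q}\right)^u.
\end{align*}
Shannon entropy is at least collision entropy, so Jensen's inequality gives
\begin{align*}
H_w(C^n|\zeta^n)\ge u(L-2\log d).
\end{align*}

Put $r=\sum_ir_{\theta_i}(\cI,\cI)$ and $r'=\sum_ir_{\theta_i}(\cA_i,\cI)$. By \eqref{eq:markov}, given $(C^n,\zeta^n)$ the vector $D^n$ remains uniform on a coset of dimension $2kn-r$. Given $D^n$ and $C_\cA$, the vector $C^n$ lies in a coset of dimension $u-r+r'$. Since $(w,\zeta^n)$ determines $C_\cA$,
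\begin{align*}
H_w(D^n|\zeta^n)&=H_w(C^n|\zeta^n)+H_w(D^n|C^n,\zeta^n)-H_w(C^n|D^n,\zeta^n)\\
&\ge u(L-2\log d)+L(2kn-r)-L(u-r+r')\\
&\ge 2knL-Lr'-4kn\log d.
\end{align*}
Finally, $w$ contains $\xi^n$. So, under our conditioning, $Y^n$ is equivalent to $\zeta^n$, $D^n$ and the nonconstant coefficients of $Q^n$. By \eqref{eq:markov}, those coefficients remain uniform and independent of $(\zeta^n,D^n)$. Hence
\begin{align*}
H(Y^n|\Theta^n=\theta^n)-H_w(Y^n)=2knL-H_w(D^n|\zeta^n)\le Lr'+4kn\log d.
\end{align*}
Averaging proves \eqref{eq:cross}. The symmetric bound holds for $I(X^n;W_y|\Theta^n)$.

\textbf{Overlap between the messages.} We claim that
\begin{align}
I(W_x;W_y|\Theta^n)\ge L\sum_i\E\,r_{\Theta_i}(\cA_i,\cB_i)-4kn. \label{eq:overlap}
\end{align}
Fix $\theta^n$. From any pair $(w_x,w_y)$ one can read off $\cA$ and $\cB$, and compute $(C_\cA,D_\cB)$ by evaluating the disclosed polynomials at the disclosed points. Let $h(w_x,w_y)=q^{\sum_ir_{\theta_i}(\cA_i,\cB_i)}$ if these values lie in the subspace allowed by $\theta^n$, and $h(w_x,w_y)=0$ otherwise. Under the true joint law, the first case always occurs.

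The product of the two marginal laws is obtained by drawing $X^n$ and $Y^n$ independently given $\theta^n$, and generating $W_x$ and $W_y$ separately. In that experiment the full vector of evaluations $(C^n,D^n)$ is uniform on $\F^{4kn}$. Each fixed pair of sets $(\cA,\cB)$ thus contributes at most $1$ to the mean of $h$, and there are $2^{4kn}$ such pairs. Now \eqref{eq:overlap} follows from the inequality $\mathrm{KL}(\nu\|\nu')\ge\E_\nu\log h-\log\E_{\nu'}h$.

Substitute \eqref{eq:cross} and \eqref{eq:overlap} into \eqref{eq:split}. Using \eqref{eq:total} and \eqref{eq:chain}, we get
\begin{align}
\frac{N}{nL}\Phi(F)\le m+2\mu k-\frac Nn\sum_i\E\,\rho_{\Theta_i}(\cA_i,\cB_i)+O(\eta). \label{eq:reduced}
\end{align}

\textbf{Extracting a strategy.} The sets $\cA_i$ and $\cB_i$ are computed locally. However, they are computed from letters whose correlation depends on both questions, so they do not yet define a strategy. We remove this correlation.

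Fix $i$, the source letters at all other times, and $\Theta_i=\theta$. Given $(X_i,Y_i)=(x,y)$, the probability of a particular value of $(\cA_i,\cB_i)$ is $\langle\phi(x),\phi'(y)\rangle$ for some vectors of norm at most one. To obtain $\phi(x)$, apply to $\psi$ the sum of Encoder 1's measurement operators that lead to that value of $\cA_i$, and similarly for $\phi'(y)$. Classical codes are the one-dimensional case.

Replace $X_i$ and $Y_i$ by independent letters with the same marginals given $\theta$. By Lemma~\ref{lem:decouple} of the Appendix, each of the $2^{4k}$ probabilities changes by at most $1/q$. Since $0\le\rho_\theta\le k$ and $1/q\le\eta$, inequality \eqref{eq:reduced} remains valid for the modified laws. Inequality \eqref{eq:budget} involves only marginals and is unaffected.

Two players of class $\K$ can carry out the modified experiment. They share a uniform index $i$ and the source letters at all other times. Each extends its question to a source letter using private uniform symbols, runs its encoder, and computes its set at time $i$. From now on, call these two sets $\cA,\cB\subseteq\cI$. They are independent of $\Lambda$ given $(S,T)$.

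By \eqref{eq:budget}, $\E\sum_{j\in\cA}(d_j-1)\le(k-1)(d-1)+O(1)$. So $\cA$ contains a heavy index with probability $O(1/d)$, and $\E|\bar\cA|\ge1-O(1/d)$. Consequently,
\begin{align*}
\Pr[\bar\cA=\emptyset]=\E(|\bar\cA|-1)^+-\E(|\bar\cA|-1)\le\E(|\bar\cA|-1)^++O(1/d).
\end{align*}
The same bounds hold for $\cB$. Let each player answer with the smallest index it withheld, or uniformly at random if it withheld none. A uniform answer loses with probability at most $\mu$, whatever the other player says. Hence, by \eqref{eq:res},
\begin{align*}
1-\omega^\K&\le\E|\cL(S,T)\cap(\bar\cA\times\bar\cB)|+\mu\Pr[\bar\cA=\emptyset]+\mu\Pr[\bar\cB=\emptyset]\\
&\le N\,\E\,\rho_\Theta(\cA,\cB)+O(1/d).
\end{align*}
Inserting this in \eqref{eq:reduced} proves the upper bound.

\medskip
\emph{Direct Part:} Take a strategy in any of the three classes, and use blocklength one. The encoders play the game on $(S,T)$ and obtain answers $a$ and $b$. Encoder 1 sends $a$, $\xi$ and $P_\cA$, where $\cA=([k]\setminus\{a\})\cup\{2k\}$. Encoder 2 sends $b$, $\zeta$ and $Q_\cB$, with $\cB$ defined likewise. This code is in the same class as the strategy, and each message fits in $R$ bits.

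Given $(S,T)$, the answers are independent of the rest of the source. The nonconstant coefficients are independent noise. Therefore
\begin{align*}
I(X;Y|\Theta)=L\,\E\,r_\Theta(\cI,\cI),\qquad
I(X;Y|F,\Theta)=L\,\E\,\rho_\Theta(\cA,\cB)=\frac LN\Pr[\text{the strategy loses}],
\end{align*}
where the last step is the equality case of \eqref{eq:res}. Also $H(F|X,Y)\le2\log k$. By \eqref{eq:Phi} and \eqref{eq:total},
\begin{align*}
\frac NL\Phi(F)\ge m+2\mu k-\Pr[\text{the strategy loses}]-O(\eta).
\end{align*}
Since $d\ge2$,
\begin{align*}
H(X|Y)\ge H(X|\Theta)-I(X;Y|\Theta)\ge\big(k+kd+(k-1)d^2+2\big)L\ge R,
\end{align*}
and similarly $H(Y|X)\ge R$. Lemma~\ref{lem:pad}(b) thus gives $G^\K(R,R)\ge\Phi(F)$. Taking the supremum over strategies proves the lower bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:ratio}]
The upper bounds come from Theorem~\ref{thm:upper}. Every XOR game has $\omega^\ns=1$, since a uniformly random winning pair has uniform marginals \cite{PR}. Take independent uniform questions in $\{0,1\}^\ell$, and require agreement exactly when their inner product is even. The sign matrix of this game is a Hadamard matrix, of norm $2^{\ell/2}$, so $\omega^\cl\le\frac12(1+2^{-\ell/2})$. By \eqref{eq:xor} for $\K=\cl$ and its lower bound for $\K=\ns$, the first supremum is at least $4/(3+\frac12)=8/7$.

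For the second, use the CHSH game. It is an XOR game with $\omega^\cl=3/4$ and $\omega^\en=(2+\sqrt2)/4$ \cite{CHTW}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:hard}]
(a) Consider systems of equations $z_uz_vz_w=\sigma$ in $\pm1$ variables. H{\aa}stad \cite{Hastad} proved that, for every $\epsilon>0$, it is NP-hard to tell whether the largest satisfiable fraction $f$ is at least $1-\epsilon$ or at most $\frac12+\epsilon$.

We recall the standard passage to XOR games (see \cite{Hastad,CHTW}). Add a variable $z_0$, and let $K$ be the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Choose an equation, a row $i$ and a column $j$ uniformly. The first player receives the equation and $i$. The second is asked for the $j$th of the variables $z_u,z_v,z_w,z_0$. Their $\pm1$ answers must multiply to $K_{ij}$, or to $\sigma K_{ij}$ if $j=4$. For $z\in\{\pm1\}^4$, the norm $\|Kz\|_1$ is $8$ if the coordinates multiply to $1$, and $4$ otherwise. We may assume $z_0=1$, so $\omega^\cl=(5+f)/8$.

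By \eqref{eq:xor}, the two cases give
\begin{align*}
\frac5LG^\cl\ge\frac{60}{16}-O(\epsilon+\eta)\qquad\text{and}\qquad\frac5LG^\cl\le\frac{59}{16}+O(\epsilon+\eta).
\end{align*}
To make $\eta$ a small constant, it suffices to take $d$ constant and $L=O(\log(2|\mathcal S||\mathcal T|))$. Then $q$ and both source alphabets have polynomial size, and the table $p(x,y)$ can be written down in polynomial time.

(b) We use $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}, in the form with constant answer size due to Dong et al.\ \cite{DFNQXY}. It provides constants $k$ and $\omega_0<\omega_1$, and a computable map from Turing machines to games with $k$ answers and rational question probabilities, with the following property: $\omega^\en\ge\omega_1$ if the machine halts, and $\omega^\en\le\omega_0$ otherwise.

Apply Theorem~\ref{thm:game} with $\mu=1$, choosing $d$ and $L$ so that $c_k\eta\le\delta:=(\omega_1-\omega_0)/4$. The number $M=m+2k-1$ is computable and is at most $k^2+2k-1$. The two cases give $\frac NLG^\en\ge M+\omega_1-\delta$ and $\frac NLG^\en\le M+\omega_0+\delta$. These thresholds differ by a factor of at least $1+2\delta/(k^2+2k)$. An approximation within any smaller factor would decide the halting problem.

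For $\kappa>4/3$, compute $G^\cl$ to sufficient accuracy by a grid search in the single-letter formula, and use $\frac34G^\en\le G^\cl\le G^\en$.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:conc}

The three sets in Courtade's characterization behave differently. The two masking regions follow from the absence of signaling alone. The region for amplifying both sources depends on what the encoders share, and it can encode the classical or entangled value of any two-player game. Even so, whenever the best no-signaling surplus is positive, quantization and binning attain at least three quarters of it.

We have not determined the exact worst-case factors in Corollary~\ref{cor:ratio}. These factors concern the surplus; in our examples the rates are larger than the surplus by a factor of order $d$. Our hardness results use growing alphabets and say nothing about a fixed source, such as the binary example in \cite{Courtade}. Finally, the converse in Theorem~\ref{thm:game} uses the inner-product form of quantum probabilities, and we do not know whether the no-signaling region has a single-letter description.

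\appendix

The first lemma is the density-restoring partition of \cite{GPW}, stated for general distributions and unequal block lengths.

\begin{lemma}\label{lem:part}
Let $Z=(Z_j)$ have law $\nu$ on a finite product $\prod_j\F^{d_j}$, and let $\nu_0$ be the uniform law. The support of $\nu$ can be partitioned into cells $\Pi_t$, with associated index sets $\cA_t$, such that:
\begin{itemize}
\item[(i)] $Z_{\cA_t}$ is constant on $\Pi_t$;
\item[(ii)] $\nu(Z_\cJ=z\,|\,\Pi_t)\le q^{-|\cJ|}$ for every $\cJ$ disjoint from $\cA_t$ and every $z$;
\item[(iii)] $L\sum_t\nu(\Pi_t)\sum_{j\in\cA_t}(d_j-1)\le\mathrm{KL}(\nu\|\nu_0)+2$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $\Omega_1$ be the support of $\nu$. While $\Omega_t$ is nonempty, choose a largest set $\cA_t$ for which some value $z_t$ satisfies $\nu(Z_{\cA_t}=z_t\,|\,\Omega_t)\ge q^{-|\cA_t|}$. The empty set always qualifies. Put $\Pi_t=\Omega_t\cap\{Z_{\cA_t}=z_t\}$ and $\Omega_{t+1}=\Omega_t\setminus\Pi_t$. Then (i) holds by construction. If (ii) failed for some $\cJ$, the larger set $\cA_t\cup\cJ$ would have qualified.

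For (iii), note that $\nu(\Pi_t)\ge\nu(\Omega_t)q^{-|\cA_t|}$ and $\nu_0(\Pi_t)\le\prod_{j\in\cA_t}q^{-d_j}$. By the log-sum inequality,
\begin{align*}
\mathrm{KL}(\nu\|\nu_0)\ge\sum_t\nu(\Pi_t)\log\frac{\nu(\Pi_t)}{\nu_0(\Pi_t)}
\ge L\sum_t\nu(\Pi_t)\sum_{j\in\cA_t}(d_j-1)+\sum_t\nu(\Pi_t)\log\nu(\Omega_t).
\end{align*}
Since $\nu(\Pi_t)=\nu(\Omega_t)-\nu(\Omega_{t+1})$, the last sum is at least $\int_0^1\log\tau\,d\tau>-2$.
\end{IEEEproof}

\begin{lemma}\label{lem:decouple}
Condition the source of Theorem~\ref{thm:game} on any value of $\Theta$. If $\phi$ and $\phi'$ take values in the unit ball of a Hilbert space, then
\begin{align*}
\big|\,\E\langle\phi(X),\phi'(Y)\rangle-\langle\E\phi(X),\E\phi'(Y)\rangle\,\big|\le1/q.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Write $\phi=\phi_0+\phi_1$ with $\phi_0=\E[\phi|\xi]$, and $\phi'=\phi_0'+\phi_1'$ with $\phi_0'=\E[\phi'|\zeta]$. Since $\xi$ is independent of $Y$ and $\zeta$ is independent of $X$, the difference in the statement equals $\E\langle\phi_1,\phi_1'\rangle$. Given $(\xi,\zeta)$ we have $P\lr C\lr D\lr Q$, so
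\begin{align*}
\E\langle\phi_1,\phi_1'\rangle=\E\big\langle\,\E[\phi_1|\xi,\zeta,C],\ \E[\phi_1'|\xi,\zeta,D]\,\big\rangle.
\end{align*}
Fix $\xi$ and expand $\phi_1$ in the additive characters of the coefficient vector of $P$. These are indexed by $v=(v_j)$ with $v_j\in\F^{d_j}$, and the coefficient at $v=0$ vanishes. For fixed $\zeta$, conditioning on $C$ keeps exactly those characters for which every $v_j$ is a multiple of $(1,\zeta_j,\dots,\zeta_j^{d_j-1})$. As $d_j\ge2$, a nonzero $v_j$ has this form for at most one value of $\zeta_j$. So each nonzero $v$ is kept with probability at most $1/q$, and Parseval's identity gives
\begin{align*}
\E\big\|\E[\phi_1|\xi,\zeta,C]\big\|^2\le\frac1q\,\E\|\phi_1\|^2\le\frac1q.
\end{align*}
The same bound holds for $\phi_1'$, and the lemma follows from the Cauchy--Schwarz inequality.
\end{IEEEproof}

\end{document}
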